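# Sharp Moment and Mixing Exponents for the Largest Entry of a Sample Correlation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the columns of an $n\times p_n$ matrix be independent copies of a strictly stationary $\alpha$-mixing sequence with mean zero and variance one, and let $p_n\asymp n^\tau$, $\tau>0$. We study the largest absolute sample correlation $L_n$ between two columns. Suppose that the entries have a finite moment of order $q$ and that one column has mixing coefficients $O(k^{-a})$. We prove an almost sure logarithmic law and a Gumbel limit for $L_n$ whenever
$$\frac{4\tau+1}{2a}+\frac{4\tau+2}{q}\le 1 .$$
For every pair $(a,q)$ outside this region, we construct a sequence for which both limits fail. For exponentially mixing columns, a moment of order $2+4\tau+\varepsilon$ suffices, and one of order $2+4\tau$ does not. The logarithmic law of Zhao and Zhang required exponential mixing and a moment of order $12+16\tau+\varepsilon$.

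**Keywords:** sample correlation matrices; strong mixing; logarithmic law; Fuk–Nagaev inequality

**MSC:** 60F15; 60F05

## 1. Introduction

A basic question about high-dimensional data is whether the observed variables are correlated. Let $\mathbf X_n=(X_{k,i})$, $1\le k\le n$, $1\le i\le p_n$, be the data matrix, and let $\bar X^{(i)}$ be the average of its $i$th column. Jiang [1] proposed the test statistic
$$L_n=\max_{1\le i<j\le p_n}|\rho_{ij}|,\qquad 
\rho_{ij}=\frac{\sum_{k=1}^n (X_{k,i}-\bar X^{(i)})(X_{k,j}-\bar X^{(j)})}{\sqrt{\sum_{k=1}^n (X_{k,i}-\bar X^{(i)})^2}\sqrt{\sum_{k=1}^n (X_{k,j}-\bar X^{(j)})^2}},$$
where we take $0/0=0$. For i.i.d. entries and proportional dimensions, he found its almost sure order and its limiting distribution, using about thirty moments. Li and Rosalsky [2] obtained the following much stronger form of the almost sure result.

**Theorem 1** ([2], Theorem 2.4)**.** *Let the $X_{k,i}$ be i.i.d. and nondegenerate, and let $p_n\asymp n$. If*
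$$\sum_n P\Big(\max_{1\le i<j\le n}|X_{1,i}X_{1,j}|\ge\sqrt{n\log n}\Big)<\infty,$$
*then $\sqrt{n/\log n}\,L_n\to2$ a.s. In particular, six moments suffice.*

For independent rows, the conditions for the limiting distribution were refined in [4–6], and much larger dimensions were treated in [7,8]. For dependent rows, limiting distributions were obtained under $\varphi$-mixing in [9] and under $\alpha$-mixing in [10]. Related tests for serially correlated panels appear in [11].

Recall that $\alpha(\mathcal A,\mathcal B)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\}$. The strong mixing coefficients of a sequence $(X_k)$ are
$$\alpha(k)=\sup_{t\ge1}\alpha\big(\sigma(X_s:s\le t),\ \sigma(X_s:s\ge t+k)\big),$$
and the sequence is $\alpha$-mixing if $\alpha(k)\to0$. The closest predecessor of this paper is the theorem of Zhao and Zhang.

**Theorem 2** ([3], Theorem 3)**.** *Suppose that the columns are i.i.d., and that the rows are strictly stationary with $\alpha(k)=O(e^{-k})$. Let $EX_{1,1}=0$, $EX_{1,1}^2=1$ and $p_n\asymp n^\tau$, $\tau>0$. If $E|X_{1,1}|^{12+16\tau+\varepsilon}<\infty$ for some $\varepsilon>0$, then $\sqrt{n/\log p_n}\,L_n\to2\sigma$ a.s., where $\sigma^2=\lim n^{-1}E(\sum_{k\le n}X_{k,1}X_{k,2})^2$.*

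We determine exactly which moment orders and polynomial mixing rates of a single column guarantee this law. The Gumbel limit holds in the same region. The form of both limits is familiar from the papers above; the contribution here is the range in which they hold.

The main point concerns products. If $X$ and $Y$ are two columns, the sequence $(X_kY_k)$ has mixing coefficients at most $2\alpha(k)$, but this bound loses too much. We show that, once an exceptional set of paths is removed for each column, the large deviations of $\sum X_kY_k$ are controlled by $\alpha(k)^2$. The exceptional sets need a union bound over only $p_n$ columns, rather than over all pairs. Our use of quantile functions, and the way truncation levels are matched with block lengths, follow Doukhan, Massart and Rio [12] and Rio [13].

Section 2 states the results. Section 3 contains the general inequalities, and Section 4 proves the limit theorem. Section 5 gives the examples that establish sharpness.

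## 2. Main Result

**Assumption 1.** *The columns $(X_{k,i})_{k\ge1}$, $i\ge1$, are independent copies of a strictly stationary $\alpha$-mixing sequence with mean zero and variance one.*

**Assumption 2.** *For some $\tau>0$, $p_n=O(n^\tau)$, and $\liminf_n\log p_n/\log n>0$.*

**Remark 1.** From now on, $\alpha(k)$ is the coefficient of a single column. It is at most the coefficient of the sequence of rows used in Theorem 2.

Write $X_k=X_{k,1}$ and $Y_k=X_{k,2}$, and put
$$m=2+4\tau,\qquad \gamma_k=EX_1X_{1+|k|},\qquad \sigma^2=\sum_{k\in\mathbb Z}\gamma_k^2\ge1 .$$
This is the same $\sigma^2$ as in Theorem 2. For $0<u<1$, let $Q_\xi(u)=\inf\{y\ge0:P(|\xi|>y)\le u\}$, and define
$$Q_X=Q_{X_1},\qquad Q=Q_{X_1Y_1},\qquad N(u)=\min\{k\ge1:\alpha(k)\le u\},\qquad R(u)=N(\sqrt u)\,Q(u).$$
Thus $N(\sqrt u)$ is the generalized inverse of the squared coefficients $\alpha(k)^2$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that*
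$$\int_0^1\frac{Q(u)R(u)^{m-1}}{\log^{m/2}(e+R(u))}\,du<\infty. \tag{1}$$
*Then $\sigma<\infty$,*
$$\lim_{n\to\infty}\sqrt{\frac n{\log p_n}}\,L_n=2\sigma\qquad a.s., \tag{2}$$
*and, for every $y\in\mathbb R$,*
$$P\Big(\frac{nL_n^2}{\sigma^2}-4\log p_n+\log\log p_n\le y\Big)\to\exp\Big(-\frac{e^{-y/2}}{\sqrt{8\pi}}\Big). \tag{3}$$

**Corollary 1.** *Under Assumptions 1 and 2, each of the following conditions implies (2) and (3).*

*(a) $\alpha(k)=O(k^{-a})$ and $\|X_1\|_q<\infty$, where $0<a<\infty$, $2\le q\le\infty$ and*
$$\frac{4\tau+1}{2a}+\frac{4\tau+2}{q}\le1. \tag{4}$$

*(b) $\alpha(k)=O(e^{-ck})$ for some $c>0$, and $E\big[|X_1|^{2+4\tau}\log^{2\tau}(e+|X_1|)\big]<\infty$.*

*(c) $\alpha(k)=0$ for large $k$, and $E\big[|X_1Y_1|^{2+4\tau}/\log^{1+2\tau}(e+|X_1Y_1|)\big]<\infty$.*

**Theorem 4.** *Let $\tau>0$ and $p_n\asymp n^\tau$. In each of the following cases, there is an array with the stated properties that satisfies Assumption 1 and has $\sigma<\infty$, for which $\sqrt{n/\log p_n}\,L_n\to\infty$ in probability along a subsequence.*

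*(a) $\alpha(k)=O(k^{-a})$ and $\|X_1\|_q<\infty$, where $0<a<\infty$ and $2\le q\le\infty$ are any given numbers that violate (4).*

*(b) $\alpha(k)=O(e^{-k})$ and $E|X_1|^{2+4\tau}<\infty$.*

*In particular, both (2) and (3) fail for these arrays.*

**Remark 2.** For $p_n\asymp n$, Theorem 2 needs exponential mixing and more than 28 moments. By Corollary 1, $6+\varepsilon$ moments suffice under exponential mixing. Twelve moments suffice if $\alpha(k)=O(k^{-5})$, and $\alpha(k)=O(k^{-5/2})$ suffices for bounded entries. When $\tau<1/4$, region (4) includes nonsummable mixing rates.

**Remark 3.** Our sharpness claims concern the classes in Theorem 4. We do not claim that (1) is necessary, or that the power of the logarithm in Corollary 1(b) is optimal. For i.i.d. entries and $\tau=1$, condition (c) is the sufficient condition (2.7) of [2].

## 3. Preliminaries

The positive constants $c,C$ may change from line to line. Integrals without limits are over $(0,1)$. *Clipping* $\xi$ at $w$ means replacing it by $\max(-w,\min(\xi,w))$.

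For a nonincreasing right-continuous function $R_0$ and large $x$, the *cut-off* of $R_0$ at $x$ is $u=\inf\{y:R_0(y)\le x\}$. Then $R_0(u)\le x$, and $R_0>x$ on $(0,u)$. If $u=0$, values at $u$ mean right limits.

The first lemma is Rio's covariance inequality.

**Lemma 1.** *Let $\eta$ and $\xi$ be integrable and measurable with respect to $\mathcal A$ and $\mathcal B$, respectively, with $Q_\xi Q_\eta$ integrable. With $\alpha=\alpha(\mathcal A,\mathcal B)$,*
$$|\mathrm{Cov}(\xi,\eta)|\le4\int_0^\alpha Q_\xi Q_\eta,\qquad E|E(\xi\mid\mathcal A)-E\xi|\le4\int_0^\alpha Q_\xi .$$

**Proof of Lemma 1.** The first bound follows from Theorem 1.1 of [13]. For the second, take $\eta$ to be the sign of $E(\xi\mid\mathcal A)-E\xi$. □

**Lemma 2.** *Under Assumption 1, the sequence of pairs $(X_k,Y_k)$ has mixing coefficients at most $2\alpha(k)$. Also, for $s>0$ and $0\le t\le1$,*
$$\Big(\int_0^tQ_X^s\Big)^2\le\int_0^{t^2}Q^s,\qquad \int_0^tQ_{X_kX_l}\le\int_0^tQ_X^2. \tag{5}$$

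**Proof of Lemma 2.** The first assertion is a case of Theorem 5.1 of [14]. On the unit square, $Q_X(u)Q_X(v)$ has the law of $|X_1Y_1|$. Integrating its $s$th power over $(0,t)^2$, a set of measure $t^2$, gives the first inequality. The second follows from $2|X_kX_l|\le X_k^2+X_l^2$ and the subadditivity of $\xi\mapsto\int_0^tQ_\xi$. □

The next lemma uses an iteration in the spirit of the good-$\lambda$ inequalities of [15]. It allows part of the conditional variance to be controlled only in $L^1$.

**Lemma 3.** *Let $\xi_1,\dots,\xi_\ell$ be adapted to a filtration $(\mathcal F_t)_{t\in\mathbb Z}$, with $|\xi_k|\le x/M$ for an integer $M\ge1$. Put*
$$B_b=((b-1)M,bM]\cap\{1,\dots,\ell\},\qquad U_b=\sum_{k\in B_b}\xi_k,\qquad E^b=E(\,\cdot\mid\mathcal F_{(b-2)M}).$$
*Suppose that $E^bU_b^2\le v_b+e_b$, where $v_b,e_b\ge0$ are $\mathcal F_{(b-2)M}$-measurable. Then, for $0<v\le x^2$ and every integer $r\ge1$,*
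$$P\Big(\max_{k\le\ell}\Big|\sum_{t\le k}\xi_t\Big|>10rx,\ \sum_bv_b\le v\Big)\le2\Big(\frac v{x^2}\Big)^r+\frac1{x^2}\sum_bEe_b+\frac1x\sum_bE|E^bU_b| .$$

**Proof of Lemma 3.** Restrict $b$ to one parity. The variables
$$D_b=(U_b-E^bU_b)\,I\Big\{\sum_{b'\le b}v_{b'}\le v\Big\}$$
are martingale differences bounded by $2x$. Let $H_b$ be their partial sums, let $H$ be the final sum, and put $\pi_j=P(\max_b|H_b|>4jx)$.

For $j\ge1$, the convex function $f(z)=(|z|-(4j-2)x)_+^2$ satisfies
$$f(z+D)\le f(z)+f'(z)D+D^2I\{|z|>4(j-1)x\}\qquad(|D|\le2x).$$
Sum this over $b$, take expectations, and apply Doob's inequality. We get
$$4x^2\pi_j\le Ef(H)\le v\pi_{j-1}+\sum_bEe_b .$$
By iteration, $\pi_r\le(v/x^2)^r+x^{-2}\sum_bEe_b$.

On the event $\{\sum v_b\le v\}$, every partial sum of the $\xi_k$ is made up of the two martingales, one incomplete block, and a sum of conditional means. The incomplete block contributes at most $x$. By Markov's inequality, the conditional means contribute at most $x$ except with probability $x^{-1}\sum E|E^bU_b|$. Since $8r+2\le10r$, the lemma follows. □

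For a single column we need only a variant of Rio's Fuk–Nagaev inequality ([13], Chapter 6). We prove the form that we use.

**Lemma 4.** *Under Assumption 1, let $\xi_k=\phi(X_k)$ be centered, with $\int N^{s-1}Q_{\xi_1}^s<\infty$ for some $s>1$. For every integer $r\ge1$, there is $C$ such that, for all $n\ge1$ and $x\ge1$,*
$$P\Big(\max_{k\le n}\Big|\sum_{t\le k}\xi_t\Big|>x\Big)\le C\big(nx^{-\min(s,2)}\big)^r+Cnx^{-s}.$$

**Proof of Lemma 4.** We may assume that $x$ is large and that $\xi=\xi_1$ is nondegenerate. Let $u$ be the cut-off of $NQ_\xi$ at $x$, and set $M=N(u)$ and $w=Q_\xi(u)$. Then $\int_0^uQ_\xi\le Cx^{1-s}$.

We apply Lemma 3 to the variables $\xi'_k$ obtained by clipping at $w$. We use the natural filtration of $X$, taken to be trivial for $t\le0$. By Lemma 1, for $k\in B_b$,
$$E|\xi_k-\xi_k'|+E|E^b\xi_k'|\le Cx^{1-s}.$$
Take $v_b=EU_b^2$ and $e_b=|E^bU_b^2-EU_b^2|$. Lemma 1 also gives
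$$Ee_b\le4u|B_b|^2w^2\le C|B_b|x^{2-s},$$
$$v_b\le8|B_b|\int Q_\xi\min(NQ_\xi,x)+x|EU_b|\le C|B_b|x^{2-\min(s,2)}.$$
Use $v=Cnx^{2-\min(s,2)}$; if $v>x^2$, the assertion is trivial. Finally, bound $P(\sum|\xi_k-\xi_k'|>x)$ by Markov's inequality, and rescale $x$ by the factor $10r+1$. □

## 4. Proofs

Assumption 1 is in force throughout this section. Write
$$S_k^{ij}=\sum_{t\le k}X_{t,i}X_{t,j},\qquad W_n=\max_{i<j\le p_n}|S_n^{ij}|,\qquad W_n^*=\max_{i<j\le p_n}\max_{k\le n}|S_k^{ij}|,$$
and define
$$\Psi(x)=x^{-2}\int QR\,I\{R>x\},\qquad J(\mu)=\int N^{(\mu-1)/2}(1+Q_X^\mu)\quad(\mu\ge2).$$
Since $N>k$ on $(0,\alpha(k))$, Lemma 1 gives
$$\alpha(k)+|\gamma_k|\le CJ(\mu)\,k^{-(\mu-1)/2}\qquad(k\ge1). \tag{6}$$

**Lemma 5.** *Suppose that (1) holds. Then $J(\mu)<\infty$ for $2\le\mu<m$, and $\Psi(x)\le Cx^{-m}\log^{m/2}x$ for large $x$. Moreover, if $c>0$, $\theta>1$ and $2\le n_k\asymp\theta^k$, then*
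$$\sum_kn_k^{m/2}\,\Psi\big(c\sqrt{n_k\log n_k}\big)<\infty. \tag{7}$$

**Proof of Lemma 5.** For $2\le\mu<m$, condition (1) gives $\int QR^{\mu-1}<\infty$. By (5) and monotonicity,
$$N(v)^{\mu-1}\big(vQ_X(v)^\mu\big)^2\le\int_0^{v^2}N(\sqrt u)^{\mu-1}Q(u)^\mu\,du\le C .$$
Hence, for $2\le\mu'<\mu$, we have $N(v)^{(\mu'-1)/2}Q_X(v)^{\mu'}\le Cv^{-\mu'/\mu}$, which is integrable. As $Q_X$ is bounded away from zero near $0$, we get $J(\mu')<\infty$.

The bound on $\Psi$ holds because $z^{m-2}/\log^{m/2}(e+z)$ is eventually increasing. Finally, summing a geometric series gives
$$\sum_k\frac{n_k^{m/2-1}}{\log n_k}\,I\big\{c\sqrt{n_k\log n_k}<z\big\}\le\frac{Cz^{m-2}}{\log^{m/2}(e+z)} .$$
Put $z=R(u)$, multiply by $Q(u)R(u)$, and integrate to obtain (7). □

Set $\kappa=\min(\tau,1/4)$. Under (1), Lemma 5 and (6) yield
$$|\gamma_k|\le Ck^{-1/2-\kappa},\qquad \alpha(k)\le k^{-2\tau-1/2+o(1)}. \tag{8}$$
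In particular, $\sigma<\infty$.

We call a probability *negligible* if it is at most $C\{n^{-c}+n^{m/2}\Psi(c\sqrt{n\log n})\}$ for some $c,C$. By (7), negligible probabilities are summable along geometric sequences. Since $\Psi$ is nonincreasing, they also tend to zero.

**Lemma 6.** *Suppose that $p_n=O(n^\tau)$ and that $J(\mu)<\infty$ for some $\mu>2+3\tau$. Then, for some $c>0$,*
$$nL_n=(1+O(n^{-c}))W_n+O(n^{1/2-c})\qquad a.s.$$

**Proof of Lemma 6.** Apply Lemma 4 with each of the choices
$$(\xi_k,s,x)=\big(X_k^2-1,\ \mu/2,\ n^{1-c}\big),\qquad(\xi_k,s,x)=\big(X_k,\ (\mu+1)/2,\ n^{3/4-c}\big).$$
Its hypothesis follows from $J(\mu)<\infty$. Both $\mu/2$ and $3(\mu+1)/8$ exceed $1+\tau$. For small $c$, the quantity $nx^{-\min(s,2)}$ is a negative power of $n$ in both cases. So, for small $c$ and large $r$, both probabilities are $O(n^{-\tau-c})$.

Take a union bound over the first $Cn^\tau$ columns, and apply the Borel–Cantelli lemma along powers of two. Since Lemma 4 is a maximal inequality, we obtain, almost surely,
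$$\max_{i\le p_n}|\bar X^{(i)}|=O(n^{-1/4-c}),\qquad\max_{i\le p_n}\Big|\frac1n\sum_{k\le n}X_{k,i}^2-1\Big|=O(n^{-c}).$$
Substitute these bounds into the definition of $\rho_{ij}$. □

The next lemma is the central estimate. For $G\subset\mathbb R^\ell$, we write $X\in G$ for $(X_1,\dots,X_\ell)\in G$.

**Lemma 7.** *Suppose that (1) holds, and let $\delta>0$. There are $c,C>0$ such that, whenever $x\ge C$ and $1\le\ell\le x^{2-\delta}$, some Borel set $G\subset\mathbb R^\ell$ satisfies*
$$P(X\notin G)\le C\ell x^{-2-2\tau-c}, \tag{9}$$
$$P\Big(\max_{k\le\ell}|S_k^{12}|>x,\ X\in G,\ Y\in G\Big)\le C\ell\{\Psi(cx)+x^{-m-1}\}. \tag{10}$$
*In particular, in the same range,*
$$P\Big(\max_{k\le\ell}|S_k^{12}|>x\Big)\le C\ell x^{-2-2\tau}. \tag{11}$$

**Proof of Lemma 7.** Put $s=1+2\tau-\kappa/2$. Then $2<2s<m$, and we can fix $\eta>0$ with
$$\min(2s,2+s)-4\eta s>2+2\tau. \tag{12}$$
Decreasing $\delta$ strengthens the assertion, so assume $\delta<\kappa\eta$. It is enough to prove (10) with threshold $Cx$ in the event, because that version can then be applied to $x/C$ and $\delta/2$.

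*Step 1: truncation.* Let $u$ be the cut-off of $R$ at $x$, and put $M=N(\sqrt u)$ and $w=Q(u)$. Then $Mw\le x$ and $\alpha(M)^2\le u$. For $y<u$ we have $R(y)>x$ and $N(\sqrt y)\ge M$, so
$$\int_0^uQ\le x\Psi(x),\qquad M\int_0^uQ^2\le x^2\Psi(x). \tag{13}$$
If $k\ge M$ and $y<\alpha(k)^2$, then $R(y)>x$ and $N(\sqrt y)>k$. Hence (5) gives
$$\Big(\int_0^{\alpha(k)}Q_X^2\Big)^2\le\frac{x^2\Psi(x)}k\qquad(k\ge M). \tag{14}$$

Let $\mathcal F_t=\sigma(X_k,Y_k:1\le k\le t)$, trivial for $t\le0$, and write $E_t=E(\cdot\mid\mathcal F_t)$. Let $\xi_k$ be $X_kY_k$ clipped at $w$, and use the notation of Lemma 3. By (13),
$$E|X_kY_k-\xi_k|\le x\Psi(x). \tag{15}$$
The columns are independent, so $E^b(X_kY_k)=E^bX_k\,E^bY_k$, and the two factors are independent. For $k\in B_b$, Lemma 1, (5) and (13) give
$$E|E^b(X_kY_k)|\le16\Big(\int_0^{\alpha(M)}Q_X\Big)^2\le16x\Psi(x).$$
Therefore
$$\sum_bE|E^bU_b|\le17\ell x\Psi(x). \tag{16}$$

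*Step 2: conditional variances.* Put
$$U_b^\circ=\sum_{k\in B_b}X_kY_k,\qquad A_b(X)=\sum_{k,l\in B_b}\gamma_{k-l}X_kX_l,\qquad\Delta^X_{kl}=E^b(X_kX_l)-\gamma_{k-l},$$
and define $A_b(Y)$ and $\Delta^Y_{kl}$ in the same way. Covariance matrices are positive semidefinite, so $A_b\ge0$. Factorizing the conditional expectations again gives
$$E^b(U_b^\circ)^2=\sum_{k,l\in B_b}(\gamma_{k-l}+\Delta^X_{kl})(\gamma_{k-l}+\Delta^Y_{kl})\le E^bA_b(X)+E^bA_b(Y)+\sum_{k,l\in B_b}|\Delta^X_{kl}\Delta^Y_{kl}| .$$
Thus $E^bU_b^2\le v_b+e_b$, where
$$v_b=2E^bA_b(X)+2E^bA_b(Y),\qquad e_b=2\sum_{k,l\in B_b}|\Delta^X_{kl}\Delta^Y_{kl}|+2E^b(U_b-U_b^\circ)^2 .$$
Independence, Lemma 1, (5) and (14) give $E|\Delta^X_{kl}\Delta^Y_{kl}|\le16x^2\Psi(x)/M$. Also, $E(U_b-U_b^\circ)^2\le|B_b|^2\int_0^uQ^2$. By (13),
$$\sum_bEe_b\le34\ell x^2\Psi(x). \tag{17}$$

The variable $E^bA_b(X)$ depends only on $X_1,\dots,X_\ell$. Define $G$ by the condition
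$$\sum_bE^bA_b(X)\le x^{2-\delta/2}.$$
Apply Lemma 3 with $v=4x^{2-\delta/2}$ and an integer $r\ge2(m+1)/\delta$. By (15)–(17) and Markov's inequality for the clipping errors, we obtain (10) with threshold $(10r+1)x$.

*Step 3: the exceptional set.* Write $A_b=A_b(X)$ and $t_b=(b-2)M$. Put $M'=0$ if $M\ge x^\eta$, and $M'=\lceil x^\eta\rceil$ otherwise. In both cases $M+M'\ge x^\eta$. We split
$$\sum_bE^bA_b=\sum_bEA_b+\sum_b(E_{t_b-M'}A_b-EA_b)+\sum_b(E_{t_b}-E_{t_b-M'})A_b=:T_1+T_2+T_3 .$$
For large $x$, we have $T_1\le\sigma^2\ell\le x^{2-\delta/2}/3$.

By (8), $\sum_{|k|<M}|\gamma_k|\le CM^{1/2-\kappa}$. Lemma 1, (5), (14) and Lemma 5 then give
$$E|T_2|\le C\ell M^{1/2-\kappa}\Big(\frac{x^2\Psi(x)}{M+M'}\Big)^{1/2}\le C\ell x^{-2\tau-\kappa\eta}\log^{m/4}x .$$
Since $\delta<\kappa\eta$, Markov's inequality bounds $P(|T_2|>x^{2-\delta/2}/3)$ by the right side of (9).

If $M'=0$, then $T_3=0$. Otherwise $M<x^\eta$, so $\|A_b\|_s\le M^2\|X_1\|_{2s}^2\le Cx^{2\eta}$. In this case write
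$$T_3=\sum_{i=0}^{M'-1}\sum_b(E_{t_b-i}-E_{t_b-i-1})A_b .$$
Each inner sum consists of at most $\ell$ martingale differences. Burkholder's inequality [15] gives $\|T_3\|_s\le Cx^{3\eta}\ell^{1/\min(s,2)}$. Using $\ell\le x^2$, we obtain
$$P(|T_3|>x^{2-\delta/2}/3)\le C\ell x^{-\min(2s,2+s)+4\eta s}.$$
By (12), this proves (9). Finally, (11) follows from (9), (10) and Lemma 5. □

We now pass to long blocks, assuming (1). All estimates up to the end of Lemma 9 hold for large $n$, uniformly in $n^{\tau_0}\le p=p_n\le C_0n^\tau$, for any fixed $\tau_0,C_0>0$. Put
$$K=\lfloor n^{\delta_0}\rfloor,\qquad g=\lfloor n/K^2\rfloor,\qquad T=\sqrt n\,K^{-2/5}.$$
By (8), we can choose $0<\delta_0\le\kappa/8$ so small that
$$K^4\alpha(g)\le n^{-2\tau-1/4}. \tag{18}$$
Divide $\{1,\dots,n\}$ into consecutive blocks $I_1',I_1,\dots,I_K',I_K$. Each long block $I_b$ has length $\lfloor n/K\rfloor-g$, and each short block $I_b'$ has length $g$ or $g+1$.

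Fix a pair $i\ne j$ and a block $B$, and let $U_B=\sum_{k\in B}X_{k,i}X_{k,j}$. Let $U_B^*$ be the largest absolute value of the corresponding sum over an initial segment of $B$. Call $B$ *bad* for this pair if $U_B^*>T$.

If $B$ is bad, set $\zeta_B=0$. Otherwise, let $\zeta_B$ be $U_B$ rounded toward zero to a multiple of $\sqrt n/K^2$. In either case $|\zeta_B|\le T$. We add the superscript $ij$ when needed.

We have $|B|\le n/K\le T^{2-\delta_0/3}$, so (11) applies to $B$ for every $x\ge T$. Using it at $x=T$, and also integrating it over $x\ge T$, gives
$$P(B\text{ is bad})\le n^{-\tau/2},\qquad E[U_B^2I\{B\text{ is bad}\}]\le C(n/K)T^{-2\tau}\le n/K^4. \tag{19}$$
Also $EU_B=0$, and by (8),
$$EU_B^2=\sum_{|k|<|B|}(|B|-|k|)\gamma_k^2=\sigma^2|B|+O(n^{1-2\kappa}).$$
It follows that
$$|E\zeta_B|\le\|\zeta_B-U_B\|_2\le\frac{2\sqrt n}{K^2},\qquad E\zeta_{I_b}^2=\frac{\sigma^2n}K+O\Big(\frac n{K^2}\Big),\qquad E\zeta_{I_b'}^2=O\Big(\frac n{K^2}\Big). \tag{20}$$

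Let $\bar S^{ij}=\sum_b\zeta^{ij}_{I_b}$ and $\bar W_n=\max_{i<j\le p}|\bar S^{ij}|$. Let $\Gamma$ be the largest absolute value among $d=\binom p2$ independent standard normal variables.

**Lemma 8.** *Under (1), there is $c>0$ such that, for all $t$,*
$$P\Big(\sigma\Gamma\le t-\frac2{\log n}\Big)-n^{-c}\le P\big(\bar W_n\le t\sqrt n\big)\le P\Big(\sigma\Gamma\le t+\frac2{\log n}\Big)+n^{-c}.$$

**Proof of Lemma 8.** Let $\xi_b=(\zeta^{ij}_{I_b}/\sqrt n)_{i<j}\in\mathbb R^d$, so that $|\xi_b|_\infty\le K^{-2/5}\le1$. Here $|\cdot|_\infty$ is the largest absolute entry of a vector or matrix. Let $\mathcal H_b$ be generated by all $p$ columns up to the end of $I_{b-1}$, with $\mathcal H_1$ trivial. We claim that
$$E\big|E(\xi_b\mid\mathcal H_b)\big|_\infty+E\Big|E(\xi_b\xi_b^{\mathsf T}\mid\mathcal H_b)-\frac{\sigma^2}K\mathbf I_d\Big|_\infty\le CK^{-2}. \tag{21}$$

The columns are conditionally independent given $\mathcal H_b$. For a function of two columns, conditioning on $\mathcal H_b$ is the same as conditioning on the past of those two columns. By Lemmas 1 and 2, the first two conditional moments of $\xi_b^{ij}$ are therefore within $8\alpha(g)$ of the unconditional ones in $L^1$. By (18), these errors sum over all pairs to $O(K^{-4})$.

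Together with (20), this handles the means and the diagonal entries in (21). An entry indexed by two disjoint pairs is a product of two conditional means, so these entries are handled too.

For pairs that share an index, define $h_{ij}=E(\xi_b^{ij}\mid\mathcal H_b,\text{ column }i)$, where $\xi_b^{ji}=\xi_b^{ij}$. For distinct $i,j,k$, conditional independence and the Cauchy–Schwarz inequality give
$$|E(\xi_b^{ij}\xi_b^{ik}\mid\mathcal H_b)|=|E(h_{ij}h_{ik}\mid\mathcal H_b)|\le\max_{i'\ne j'}E(h_{i'j'}^2\mid\mathcal H_b).$$
Let $h_i=E(\xi_b^{ij}\mid\text{column }i)$. This is a function of column $i$ on $I_b$, bounded by one. Lemma 1, applied with column $i$ held fixed, gives $E|h_{ij}-h_i|\le4\alpha(g)$. Lemma 1 also gives $E|E(h_i^2\mid\mathcal H_b)-Eh_i^2|\le4\alpha(g)$. Since $E(U_{I_b}^{ij}\mid\text{column }i)=0$, (20) yields $Eh_i^2\le4K^{-4}$. Hence
$$E\max_{i\ne j}E(h_{ij}^2\mid\mathcal H_b)\le4K^{-4}+12p^2\alpha(g)\le CK^{-4},$$
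which proves (21).

We now use Lindeberg's replacement method with the smooth maximum employed in [16]. Put $\beta=\log n\,\log(2d)$ and
$$F_\beta(z)=\beta^{-1}\log\sum_{l=1}^d(e^{\beta z_l}+e^{-\beta z_l}),$$
so that $0\le F_\beta(z)-|z|_\infty\le1/\log n$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $F(z)=\chi\big((F_\beta(z)-t)\log n\big)$ satisfies
$$I\{|z|_\infty\le t\}\le F(z)\le I\{|z|_\infty\le t+2/\log n\}. \tag{22}$$
Direct differentiation shows that, for $k=1,2,3$, the absolute values of all partial derivatives of $F$ of order $k$ sum to at most $C\beta^k\le C\log^6n$.

Let $z_1,\dots,z_K$ be independent $N(0,\sigma^2\mathbf I_d/K)$ vectors, independent of the data. To replace $\xi_b$ by $z_b$, expand $F$ to second order at $\sum_{b'<b}\xi_{b'}+\sum_{b'>b}z_{b'}$. Then condition on $\mathcal H_b$ and $(z_{b'})_{b'>b}$. By (21),
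$$\Big|EF\Big(\sum_b\xi_b\Big)-EF\Big(\sum_bz_b\Big)\Big|\le CK\log^6n\,\Big\{K^{-2}+K^{-6/5}+\Big(\frac{\log n}K\Big)^{3/2}\Big\}\le n^{-c}.$$
The lemma follows from (22). □

We next restore the bad blocks. Separating small, intermediate and large terms is an idea used for independent entries in [2]. The decoupling of discretized blocks is an elementary version of Bradley's coupling [17], which is also used in [3].

**Lemma 9.** *Suppose that (1) holds, and let $\varepsilon>0$. Outside an event of negligible probability,*
$$(2-\varepsilon)\sigma\sqrt{n\log p}\le W_n\le W_n^*\le(2+\varepsilon)\sigma\sqrt{n\log p},\qquad|W_n-\bar W_n|\le2\sqrt n\,K^{-1/3}.$$

**Proof of Lemma 9.** Let $\varepsilon<1/200$ and $\lambda=\sigma\sqrt{n\log p}$. We show that each of the following statements fails with negligible probability.

1. $\bar W_n\ge(2-\varepsilon)\lambda$.
2. $U_B^*\le\varepsilon\lambda$ for every pair and every block.
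3. Every pair has at most ten bad blocks.
4. For every pair and every $b$, $|\sum_{b'\le b}\zeta_{I_{b'}}|\le(2+\varepsilon)\lambda$ and $|\sum_{b'\le b}\zeta_{I'_{b'}}|\le\sqrt nK^{-1/3}$.
5. Every pair with a bad block has $|\bar S^{ij}|\le1.9\lambda$.

Statement 1 follows from Lemma 8, because $P(\Gamma\le(2-\varepsilon/2)\sqrt{\log p})\le\exp(-p^c)$.

For statement 2, apply Lemma 7 to each block with $x=\varepsilon\lambda$. Sum (9) over columns and (10) over pairs. The failure probability is at most
$$Cpn\,x^{-2-2\tau-c}+Cp^2n\{\Psi(cx)+x^{-m-1}\}.$$
This is negligible, since $x\asymp\sqrt{n\log n}$, $pn\le Cn^{1+\tau}$ and $p^2n\le Cn^{m/2}$.

For the other statements, fix a pair and a family of at most $K$ blocks, any two of which are separated by at least $g$ indices. The variable $(\zeta_B,I\{B\text{ is bad}\})$ takes at most $K^2$ values. By Lemmas 1 and 2, the conditional probability of each value, given the preceding variables, is within $8\alpha(g)$ of its unconditional probability in $L^1$. Sum over values and blocks. The joint law then differs in total variation from the product of its marginals by at most
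$$8K^3\alpha(g)\le n^{-2\tau-1/4}. \tag{23}$$
We use this for $O(Kp^2)$ families in all, so the total error is $O(n^{-c})$. We may therefore compute with independent blocks in each family.

By (19), the probability that a given pair has six bad long blocks is then at most $(Kn^{-\tau/2})^6\le n^{-9\tau/4}$. The same holds for short blocks. A union bound over pairs proves statement 3.

By (20) and Bernstein's maximal inequality, for independent blocks and each fixed $t>0$,
$$P\Big(\max_b\Big|\sum_{b'\le b}\zeta_{I_{b'}}\Big|>t\lambda-2T\Big)\le p^{-t^2/2+o(1)}. \tag{24}$$
Indeed, the total variance is at most $\sigma^2n(1+o(1))$, the absolute means sum to $O(\sqrt n/K)$, and $T\lambda=o(n)$. The bound remains true if some long blocks are omitted. For the short blocks, the total variance is $O(n/K)$. The same inequality at level $\sqrt nK^{-1/3}$ then gives the bound $2\exp(-cK^{1/15})$. Statement 4 follows.

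For statement 5, fix a block $B$, and omit from $\bar S^{ij}$ the long blocks equal or adjacent to $B$. This changes $\bar S^{ij}$ by at most $2T$. The remaining long blocks, together with $B$, form a family to which (23) applies. By (19) and (24), the sum over pairs and blocks of $P(B\text{ is bad},\ |\bar S^{ij}|>1.9\lambda)$ is at most
$$2Kp^2n^{-\tau/2}p^{-1.805+o(1)}+O(n^{-c})\le Cn^{\tau/8-\tau/2+\tau/5}+O(n^{-c}),$$
which is negligible.

Now suppose that statements 1–5 hold. The rounding errors for any pair total at most $2\sqrt n/K$. Allowing for ten bad blocks and one incomplete block, we get $W_n^*\le(2+13\varepsilon)\lambda$.

A pair without bad blocks satisfies $|S_n^{ij}-\bar S^{ij}|\le2\sqrt nK^{-1/3}$. A pair with a bad block satisfies $|S_n^{ij}|\le(1.9+11\varepsilon)\lambda$. Since $1.9+11\varepsilon<2-\varepsilon$, statements 1 and 5 show that both $\bar W_n$ and $W_n$ are attained at pairs without bad blocks. This gives the bound on $|W_n-\bar W_n|$, and hence $W_n\ge(2-2\varepsilon)\lambda$. Rescaling $\varepsilon$ completes the proof. □

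**Proof of Theorem 3.** Write $W(n,p)$ and $W^*(n,p)$ for the maxima formed from the first $p$ columns. First take $p(n)=\lceil An^t\rceil$, with $A\ge1$ and $0<t\le\tau$ fixed. Let $n_k=\lfloor\theta^k\rfloor$, where $\theta>1$.

By Lemma 9, (7) and the Borel–Cantelli lemma, both $W(n_k,p(n_k))$ and $W^*(n_k,p(n_k))$ are almost surely asymptotic to $2\sigma\sqrt{n_k\log p(n_k)}$. By stationarity, Lemma 9 also applies to the rows in $(n_k,n_{k+1}]$, with $p(n_k)$ columns. The number of these rows is again of order $\theta^k$. Thus, almost surely, for large $k$ and $n_k\le n\le n_{k+1}$,
$$W(n_k,p(n_k))-3\sigma\sqrt{(n_{k+1}-n_k)\log p(n_k)}\le W(n,p(n))\le W^*(n_{k+1},p(n_{k+1})).$$
Letting $\theta\downarrow1$ along a sequence gives
$$\frac{W(n,\lceil An^t\rceil)}{\sqrt{tn\log n}}\to2\sigma\qquad a.s. \tag{25}$$

For general $p_n$, choose $A\ge1$ with $p_n\le An^\tau$. Choose a finite grid $0<t_0<\dots<t_l=\tau$ with $t_0<\liminf\log p_n/\log n$ and $t_{i+1}/t_i\le1+\varepsilon$. For large $n$, $p_n$ lies between two consecutive values $\lceil An^{t_i}\rceil$. Since $W(n,p)$ is nondecreasing in $p$ and $\varepsilon$ is arbitrary, (25) gives $W_n/\sqrt{n\log p_n}\to2\sigma$ a.s. Lemmas 5 and 6 now yield (2).

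Lemmas 6 and 9 also show that $\sqrt nL_n=\bar W_n/\sqrt n+O_P(n^{-c})$. Let $\Phi$ be the standard normal distribution function. If $t_n>0$ and $t_n^2=4\log p_n-\log\log p_n+y+o(1)$, then
$$2\binom{p_n}2(1-\Phi(t_n))\to\frac{e^{-y/2}}{\sqrt{8\pi}} .$$
Hence $P(\Gamma\le t_n)$ tends to the right side of (3). A change of order $1/\log n$ in $t_n$ changes $t_n^2$ by $o(1)$, so Lemma 8 gives (3). □

**Proof of Corollary 1.** We check (1) in each case.

(a) Since $\|X_1Y_1\|_q<\infty$, we have $Q(u)\le Cu^{-1/q}$ and $R(u)\le Cu^{-1/q-1/(2a)}$. The function $z^{m-1}/\log^{m/2}(e+z)$ is comparable to an increasing function. The integrand in (1) is therefore at most
$$Cu^{-m/q-(m-1)/(2a)}\log^{-m/2}(e/u).$$
By (4) and $m>2$, this is integrable, also when equality holds in (4).

(b) Here $N(\sqrt u)\le C\log(e/u)$, so the integrand is at most $CQ^m\log^{m-1}(e/u)/\log^{m/2}(e+Q)$. This is integrable over the set where $Q(u)\le u^{-1/(2m)}$. Elsewhere it is at most $CQ^m\log^{2\tau}(e+Q)$. That function is integrable by independence and the inequality $\log(e+|xy|)\le2\log(e+|x|)\log(e+|y|)$.

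(c) Here $N$ is bounded, so the integrand is at most $CQ^m/\log^{m/2}(e+Q)$. □

## 5. Examples

The examples contain rare stretches on which a column is constant. A large correlation arises when such stretches overlap in two columns.

For $\nu\ge1$, put $\ell_\nu=2^\nu$. Choose $h_\nu\ge1$ and $\theta_\nu\in(0,1)$ with $\sum_\nu h_\nu^2\theta_\nu<\infty$. For each $t\in\mathbb Z$, a *pulse* $(\nu,t)$ of level $\nu$ is present with probability $\theta_\nu/\ell_\nu$. It covers $[t,t+\ell_\nu)$ and carries a symmetric random sign. All these choices are independent.

Almost surely, each integer $k$ is covered by finitely many pulses. If there is at least one, take the lexicographically largest $(\nu,t)$, and let $\tilde X_k$ be $h_\nu$ times its sign. Otherwise, let $\tilde X_k$ be a further independent symmetric sign. This sequence is stationary and symmetric, and
$$E|\tilde X_1|^q\le1+\sum_\nu h_\nu^q\theta_\nu,\qquad\alpha(k)\le3\sum_{\ell_\nu>k}\theta_\nu. \tag{26}$$

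To see the second bound, delete all pulses that cover both $0$ and $k$. The modified entries up to time $0$ are then independent of the modified entries from time $k$ on. The probability that any pulse is deleted is at most $\sum_{\ell_\nu>k}\theta_\nu$.

We take the columns to be independent copies of $X_k=\tilde X_k/\|\tilde X_1\|_2$. Set $\mu=2+7\tau/2$, so that $2+3\tau<\mu<m$.

**Example 1.** Suppose that (4) fails, that is, $\Theta:=(m-1)/(2a)+m/q>1$. Choose $\omega$ with
$$\max\Big(1,\ \frac{\mu-1}{2a}+\frac\mu q\Big)<\omega<\Theta,$$
and set $\theta_\nu=\ell_\nu^{-\omega a}$ and $h_\nu=\ell_\nu^{a/q}$. By (26), $\alpha(k)=O(k^{-\omega a})$ and $\|X_1\|_q<\infty$; for $q=\infty$, the entries are $\pm1$. Also $N(u)\le Cu^{-1/(\omega a)}$ and $Q_X(u)\le Cu^{-1/(\omega q)}$, so $J(\mu)<\infty$. Finally,
$$\ell_\nu^{m-1}h_\nu^{2m}\theta_\nu^2=\ell_\nu^{2a(\Theta-\omega)},\qquad\log(\ell_\nu h_\nu^2)\asymp\nu .$$

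**Example 2.** Set $\theta_\nu=e^{-\ell_\nu}$ and $h_\nu=(\nu^2\theta_\nu)^{-1/m}$. By (26), $\alpha(k)=O(e^{-k})$ and $E|X_1|^m<\infty$. Hölder's inequality gives $J(\mu)<\infty$. Here
$$\ell_\nu^{m-1}h_\nu^{2m}\theta_\nu^2=\ell_\nu^{m-1}\nu^{-4},\qquad\log(\ell_\nu h_\nu^2)\asymp\ell_\nu .$$

**Proof of Theorem 4.** We use Example 1 for (a) and Example 2 for (b). In both, $\sigma<\infty$ by (6), and Lemma 6 applies. Put
$$y_\nu=\ell_\nu h_\nu^2,\qquad n=n_\nu=\Big\lceil\frac{y_\nu^2}{\nu^2\log y_\nu}\Big\rceil .$$
Then $y_\nu\asymp\nu\sqrt{n\log n}$ and $n/\ell_\nu\to\infty$. In both examples,
$$\frac n{\ell_\nu}\,p_n^2\theta_\nu^2\asymp\frac{\ell_\nu^{m-1}h_\nu^{2m}\theta_\nu^2}{\nu^m\log^{m/2}y_\nu}\to\infty. \tag{27}$$

Fix an integer $D$, and form $D$ disjoint groups of $\lfloor p_n/D\rfloor$ columns. Write $\ell=\ell_\nu$, and take $\lfloor n/(3\ell)\rfloor$ disjoint windows $(t,t+3\ell]$ in $\{1,\dots,n\}$. Call a column *marked* in such a window if exactly one of its level-$\nu$ pulses starts in the window, and that start lies in $(t+\ell,t+3\ell/2]$.

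These events are independent over columns and windows, and each has probability $(1+o(1))\theta_\nu/2$. A given window thus has at least two marked columns from a given group with probability at least $c_D\min(1,p_n^2\theta_\nu^2)$. By (27) and $n/\ell\to\infty$, such a window exists with probability tending to one.

Choose the first such window and its first two marked columns $i,j$ in the group. This choice depends only on the positions of the level-$\nu$ pulses. With conditional probability $1-O(\sum_{\nu'>\nu}\theta_{\nu'})$, no pulse of higher level in these two columns meets the window. In that case, the two chosen pulses determine the entries on their overlap, which has at least $\ell/2$ points.

Condition on everything except the signs $\epsilon,\epsilon'$ of the two chosen pulses. Then
$$S_n^{ij}=A\epsilon\epsilon'+A_1\epsilon+A_2\epsilon'+A_3,\qquad A\ge c_0y_\nu,$$
where $c_0=1/(2E\tilde X_1^2)$. The coefficient $A$ is the average of $\epsilon\epsilon'S_n^{ij}$ over the four choices of signs. At least one choice therefore gives $|S_n^{ij}|\ge A$.

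So each group contains a pair with $|S_n^{ij}|\ge c_0y_\nu$ with probability at least $1/4-o(1)$. The groups are independent, and hence
$$\liminf_{\nu\to\infty}P(W_{n_\nu}\ge c_0y_\nu)\ge1-(3/4)^D .$$
Let $D\to\infty$. Since $y_\nu\asymp\nu\sqrt{n_\nu\log n_\nu}$, Lemma 6 shows that $\sqrt{n/\log p_n}\,L_n\to\infty$ in probability along $(n_\nu)$. □
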